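\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{Symmetric KL-divergence by Lindeberg's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ independent centered random variables with uniformly bounded Fisher information and fourth moments, and suppose that a fixed positive proportion of their densities lie above a common Gaussian curve. We give a short, self-contained proof that the symmetric KL-divergence between their normalized sum and the standard Gaussian distribution is $O(1/\sqrt n)$. This contains the $O(\ln n/\sqrt n)$ theorem of Yao and Liu. The proof splits a Gaussian factor off the sum and then applies Lindeberg's method. Under the same conditions, one more step gives the rate $O(1/n)$, which cannot be improved in general.
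\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent centered random variables with finite variances, and put
\begin{equation}
W_n=\frac{X_1+\dots+X_n}{\sqrt{B_n}},\qquad B_n=\sum_{i=1}^n\V(X_i).
\end{equation}
The Central Limit Theorem (CLT) gives conditions under which $W_n$ converges weakly to a standard Gaussian random variable $G$. When the summands have densities, the distance to $G$ can also be measured by information divergences. This paper treats the symmetric Kullback--Leibler divergence.

\subsection{Entropic Central Limit Theorem}

\begin{definition}
If $X$ and $Y$ have densities $p_X$ and $p_Y$, their KL-divergence is
\[
\KL(X\|Y):=\int_\R p_X\ln\frac{p_X}{p_Y}\,dx.
\]
If $p_X$ is absolutely continuous, the Fisher information of $X$ is
\[
J(X):=\int_{\{p_X>0\}}\frac{(p_X')^2}{p_X}\,dx.
\]
Otherwise $J(X):=\infty$.
\end{definition}

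The information-theoretic approach to the CLT goes back to Linnik (1959) \cite{Linnik}. For identically distributed summands, Barron (1986) \cite{Barron} showed that $\KL(W_n\|G)$ tends to zero as soon as it is finite for some $n$. Bobkov, Chistyakov and G\"otze (2014) \cite{BCG} allowed different distributions. They bounded $\KL(W_n\|G)$ by a multiple of $B_n^{-2}\sum_i\E X_i^4$, provided that the divergences of the standardized summands from $G$ are uniformly bounded.

\subsection{Symmetric KL-divergence}

\begin{definition}
The symmetric KL-divergence of $X$ and $Y$ is
\[
d(X,Y):=\KL(X\|Y)+\KL(Y\|X).
\]
\end{definition}

The results above do not control $\KL(G\|W_n)$, which is infinite, for instance, when the summands are bounded. Yao and Liu (2024) \cite{YL} handled this term under the following condition.

\begin{assumption}\label{ass}
The variables $X_1,\dots,X_n$ have densities $\rho_1,\dots,\rho_n$. For given $\delta_1,l_1,l_2>0$, there is a set $A_n\subset\{1,\dots,n\}$ with $|A_n|\ge\delta_1n$ such that
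\[
\rho_i(x)\ge l_1e^{-l_2x^2/2},\qquad x\in\R,\ i\in A_n.
\]
\end{assumption}

Their main theorem \cite[Theorem 1.1]{YL} assumes that $\sup_iJ(X_i)<J$, that $\sup_i\E|X_i|^{4+\delta_0}<M$ for some $\delta_0>0$, and that Assumption \ref{ass} holds with $\delta_1\in(\frac14,1)$ for all large $n$. It concludes that
\begin{equation}\label{eq:YL}
d(W_n,G)\le C(J,M,\delta_0,\delta_1,l_1,l_2)\,\frac{\ln n}{\sqrt n}.
\end{equation}
Their proof combines an Edgeworth expansion of the density, a truncated and smoothed logarithm, and estimates for three derivatives of the solution of Stein's equation. Our main purpose is to give an elementary proof of the following statement.

\begin{theorem}\label{thm:main}
Let $n\ge1$, and let $X_1,\dots,X_n$ be independent with $\E X_i=0$, $J(X_i)\le J$ and $\E X_i^4\le M$. If Assumption \ref{ass} holds, then
\[
d(W_n,G)\le \frac{C}{\sqrt n},\qquad C=C(J,M,\delta_1,l_1,l_2).
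\]
\end{theorem}

Since $\E X_i^4\le1+\E|X_i|^{4+\delta_0}$, this gives \eqref{eq:YL} for every $n\ge2$ at which Assumption \ref{ass} holds. The restrictions $\delta_0>0$ and $\delta_1>\frac14$ are not needed.

Section 4 of \cite{YL} outlines the rate $O(1/\sqrt n)$ under a sixth moment bound or a condition on the variances, and the rate $O(1/n)$ when $\sup_i\E e^{X_i^2/\beta}<\infty$ for some $\beta>0$. Our argument reaches the latter rate with no extra hypothesis.

\begin{theorem}\label{thm:sharp}
Under the conditions of Theorem \ref{thm:main},
\[
d(W_n,G)\le \frac{C}{n},\qquad C=C(J,M,\delta_1,l_1,l_2).
\]
\end{theorem}

One observation drives the proof. By Assumption \ref{ass}, each $X_i$ with $i\in A_n$ is Gaussian with a fixed positive probability. Hence, outside an event of exponentially small probability, $W_n$ contains an independent Gaussian summand of fixed variance. This summand makes the logarithm of the density of $W_n$ grow at most quadratically, uniformly in $n$. It also supplies the smoothness that Lindeberg's method requires. In \cite[Appendix A]{YL} the Gaussian lower bounds are convolved directly. That keeps only the event on which all these $X_i$ are Gaussian, and loses a factor exponential in $n$.

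The tools are classical. The replacement method is due to Lindeberg (1922) \cite{Lindeberg}, and its iteration, used for Theorem \ref{thm:sharp}, to Bergstr\"om (1951) \cite{Bergstrom}. Splitting off a regular part of each summand goes back at least to Prokhorov (1952) \cite{Prokhorov}, and is often named after Doeblin and Nummelin. The work closest in method is that of Bally, Caramellino and Poly (2018) \cite{BCP}. They combine splitting, Lindeberg's method and a Malliavin-type calculus to obtain expansions for test functions of polynomial growth, assuming moments of all orders. Here the part split off is exactly Gaussian, so no such calculus is needed. Polyanskiy and Wu (2016) \cite{PW} used the regularity of the log-density of a Gaussian convolution to estimate entropies and divergences. No result of these papers is used in our proofs.

\textbf{Paper outline:} Section \ref{sec:ideas} sets up Lindeberg's method and the Gaussian splitting. Section \ref{sec:proof} proves Theorem \ref{thm:main}, and with it \eqref{eq:YL}. Section \ref{sec:rate}, which is not needed for \eqref{eq:YL}, proves Theorem \ref{thm:sharp} and shows that its rate is optimal.

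\section{Basic Ideas}\label{sec:ideas}

The conditions of Theorem \ref{thm:main} are in force from now on. The letters $c$ and $C$ denote positive constants that depend only on $(J,M,\delta_1,l_1,l_2)$ and may change from line to line. We identify a measure with its density when it has one. Let $\phi_u$ be the $\mathcal N(0,u)$ law, with $\phi=\phi_1$ and $\phi_0$ the point mass at $0$. Let $p_n$ be the density of $W_n$.

\subsection{Normalization}

The Cauchy--Schwarz inequality gives $\rho_i\le\int|\rho_i'|\le\sqrt J$. Hence $\P(|X_i|\le1/(4\sqrt J))\le\frac12$, and so $1/(32J)\le\V(X_i)\le\sqrt M$. Let $\mu_i$ be the law of $X_i/\sqrt{B_n}$, let $\sigma_i^2$ be its variance, and let $\gamma_i=\phi_{\sigma_i^2}$. Then $\sum_i\sigma_i^2=1$ and
\begin{equation}\label{eq:scale}
cn\le B_n\le Cn,\qquad \frac cn\le\sigma_i^2\le\frac Cn,\qquad \int|y|^m\,d(\mu_i+\gamma_i)\le \frac{C}{n^{m/2}}\quad(m=3,4).
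\end{equation}

For a signed measure $\lambda$ on $\R$, put
\[
\|\lambda\|:=\int(1+|x|)^2\,|\lambda|(dx).
\]
Since $1+|x+y|\le(1+|x|)(1+|y|)$, we have
\begin{equation}\label{eq:algebra}
\|\lambda*\lambda'\|\le\|\lambda\|\,\|\lambda'\|.
\end{equation}
In particular, translation by $y$ multiplies the norm by at most $(1+|y|)^2$. A nonnegative measure whose mass and second moment are at most $1$ has norm at most $4$.

\subsection{Lindeberg's Method}

Put $\Delta_i=\mu_i-\gamma_i$, so that $\|\Delta_i\|\le8$. Replacing the $\mu_i$ by the $\gamma_i$ one at a time gives
\begin{equation}\label{eq:telescope}
p_n-\phi=\sum_{i=1}^n\Delta_i*H_i,\qquad H_i=\mu_1*\dots*\mu_{i-1}*\gamma_{i+1}*\dots*\gamma_n.
\end{equation}
Each $\Delta_i$ becomes small after Gaussian smoothing.

\begin{lemma}\label{lem:taylor}
For every $u>0$ we have $\|\Delta_i*\phi_u\|\le C_un^{-3/2}$, where $C_u$ may also depend on $u$.
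\end{lemma}

\pf For $m\ge2$ and $y\in\R$, consider the Taylor remainder
\[
R_{m,y}(x)=\phi_u(x-y)-\sum_{j=0}^{m-1}\frac{(-y)^j}{j!}\,\phi_u^{(j)}(x).
\]
If $|y|\le1$, the integral form of the remainder gives $\|R_{m,y}\|\le4|y|^m\|\phi_u^{(m)}\|$. If $|y|>1$, we bound each term separately, using $\|\phi_u(\cdot-y)\|\le4y^2\|\phi_u\|$. In both cases
\begin{equation}\label{eq:taylor}
\|R_{m,y}\|\le5|y|^m\sum_{j=0}^m\|\phi_u^{(j)}\|.
\end{equation}
The moments of $\mu_i$ and $\gamma_i$ agree up to order two, so $\Delta_i*\phi_u=\int R_{3,y}\,\Delta_i(dy)$. The lemma now follows from \eqref{eq:taylor} and \eqref{eq:scale}. \e

\subsection{A Gaussian Factor of the Sum}

A \emph{hybrid} is a convolution of laws $\lambda_i\in\{\mu_i,\gamma_i\}$, one for each $i\in\{1,\dots,n\}$, except that $k\le2$ of the indices may be omitted. Thus $p_n$ is a hybrid with $k=0$, and $H_i$ is one with $k=1$. Every hybrid is centered and has variance at most $1$. By \eqref{eq:scale}, its fourth moment is at most $3+\sum_i\int y^4\,d\lambda_i\le C$.

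\begin{lemma}\label{lem:split}
There are constants $a,t>0$, depending only on $(J,M,\delta_1,l_1,l_2)$, such that every hybrid $H$ with $k$ omitted indices can be written as
\[
H=\nu*\phi_t+r,
\]
where $\nu$ and $r$ are nonnegative measures with $\int y^2\,d\nu\le1$ and $r(\R)\le e^{k-an}$. Moreover, for every signed measure $\lambda$ with $\|\lambda\|<\infty$,
\begin{equation}\label{eq:smooth}
\|\lambda*H\|\le4\|\lambda*\phi_t\|+Ce^{-an/2}\|\lambda\|.
\end{equation}
\end{lemma}

\pf Let $i\in A_n$. By Assumption \ref{ass} and \eqref{eq:scale}, the densities of both $\mu_i$ and $\gamma_i$ are at least $c\sqrt n\,e^{-Cnx^2}$. So there are constants $q\in(0,1)$ and $s>0$ such that
\[
\lambda_i=q\,\phi_{s/n}+(1-q)\lambda_i'
\]
for some probability measure $\lambda_i'$. The hybrid $H$ has $n'\ge\delta_1n-k$ factors of this kind. Multiplying them out gives
\[
H=\sum_{j=0}^{n'}\P(N=j)\;\phi_{js/n}*Q_j,
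\]
where $N$ is binomial with parameters $(n',q)$ and the $Q_j$ are probability measures.

Take $a=q\delta_1/4$ and $t=as$. Each term with $j\ge an$ has $\phi_t$ as a convolution factor, so these terms add up to a measure $\nu*\phi_t$. The remaining terms add up to a measure $r$ of mass
\[
\P(N<an)\le2^{an}\,\E2^{-N}=2^{an}(1-q/2)^{n'}\le e^{an-qn'/2}\le e^{k-an}.
\]
Also $\int y^2\,d\nu\le\int y^2\,d(\nu*\phi_t)\le\int y^2\,dH\le1$, and hence $\|\nu\|\le4$. Since $r\le H$, the Cauchy--Schwarz inequality gives
\[
\|r\|^2\le r(\R)\int(1+|x|)^4\,dH\le Ce^{-an}.
\]
Now \eqref{eq:smooth} follows from \eqref{eq:algebra}. \e

\section{The Proof of Theorem \ref{thm:main}}\label{sec:proof}

We apply Lemma \ref{lem:split} first to the density $p_n$ and then to the identity \eqref{eq:telescope}.

\subsection{Bounding the Log-density}

Write $p_n=\nu*\phi_t+r$ as in Lemma \ref{lem:split}, with $k=0$. Then $\nu(\R)\ge b:=1-e^{-a}$. With $L=\sqrt{2/b}$, Chebyshev's inequality gives $\nu([-L,L])\ge b/2$. Therefore
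\[
p_n(x)\ge\frac b2\,\phi_t(|x|+L)\ge ce^{-x^2/t}.
\]

For an upper bound, apply the lemma to $\mu_2*\dots*\mu_n=\tilde\nu*\phi_t+\tilde r$. The density of $\mu_1$ is at most $\sqrt{JB_n}\le C\sqrt n$, so
\[
p_n=\mu_1*\tilde\nu*\phi_t+\mu_1*\tilde r\le(2\pi t)^{-1/2}+C\sqrt n\,e^{1-an}\le C.
\]
Together these bounds show that $g:=\ln(p_n/\phi)$ satisfies, almost everywhere,
\begin{equation}\label{eq:g}
|g(x)|\le C(1+|x|)^2.
\end{equation}

\subsection{Applying Lindeberg's Method}

By \eqref{eq:g}, both KL-divergences are absolutely convergent integrals, and
\[
d(W_n,G)=\int(p_n-\phi)\,g\,dx\le C\|p_n-\phi\|.
\]
By \eqref{eq:telescope}, \eqref{eq:smooth} and Lemma \ref{lem:taylor},
\[
\|p_n-\phi\|\le\sum_{i=1}^n\|\Delta_i*H_i\|\le Cn\left(n^{-3/2}+e^{-an/2}\right)\le\frac C{\sqrt n}.
\]
This proves Theorem \ref{thm:main}. \e

\section{Remarks on the Optimal Rate}\label{sec:rate}

\subsection{The Rate $O(1/n)$}

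We now prove Theorem \ref{thm:sharp}. Theorem \ref{thm:main} covers any bounded range of $n$. By \eqref{eq:scale}, we may therefore assume that $\sigma_i^2\le\frac12$ for all $i$. Put $\kappa_i=\int y^3\,d\mu_i$ and $\kappa=\sum_i\kappa_i=\E W_n^3$. Then $|\kappa_i|\le Cn^{-3/2}$ and $|\kappa|\le C/\sqrt n$. A second replacement yields the one-term Edgeworth expansion in our norm.

\begin{lemma}\label{lem:edgeworth}
If $\max_i\sigma_i^2\le\frac12$, then, with $h(x)=x^3-3x$,
\[
\left\|p_n-\phi-\frac\kappa6\,h\phi\right\|\le\frac Cn.
\]
\end{lemma}

\pf Let $u_i=1-\sigma_i^2$. In \eqref{eq:telescope}, replace the factors $\mu_j$ of $H_i$ by $\gamma_j$ one at a time. This gives
\[
p_n-\phi=\sum_i\Delta_i*\phi_{u_i}+\sum_{j<i}\Delta_i*\Delta_j*H_{ij},
\]
where $H_{ij}$ is the convolution of the $\mu_\ell$ with $\ell<j$ and the $\gamma_\ell$ with $\ell>j$, $\ell\ne i$. It is a hybrid with $k=2$. By \eqref{eq:smooth}, \eqref{eq:algebra} and Lemma \ref{lem:taylor},
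\[
\|\Delta_i*\Delta_j*H_{ij}\|\le4\|\Delta_i*\phi_{t/2}\|\,\|\Delta_j*\phi_{t/2}\|+Ce^{-an/2}\le Cn^{-3}.
\]
So the double sum has norm at most $C/n$.

For the single sum, note that the norms $\|\phi_u^{(j)}\|$, $0\le j\le5$, are bounded uniformly in $u\in[\frac12,1]$. Taking $u=u_i$ and $m=4$ in \eqref{eq:taylor}, we get
\[
\left\|\Delta_i*\phi_{u_i}+\frac{\kappa_i}6\,\phi_{u_i}'''\right\|=\left\|\int R_{4,y}\,\Delta_i(dy)\right\|\le Cn^{-2}.
\]
The heat equation $\partial_u\phi_u=\frac12\phi_u''$ gives $\|\phi_{u_i}'''-\phi'''\|\le C\sigma_i^2\le C/n$. Since $\phi'''=-h\phi$, summing over $i$ completes the proof. \e

Write $d=d(W_n,G)$, which is finite by Theorem \ref{thm:main}. Lemma \ref{lem:edgeworth} and \eqref{eq:g} give
\begin{equation}\label{eq:self}
d=\int(p_n-\phi)\,g\,dx\le\frac C{\sqrt n}\int|hg|\,\phi\,dx+\frac Cn.
\end{equation}
For every real $v$ we have $v^2/(1+|v|)\le v(e^v-1)$. This follows from $e^{|v|}\ge1+|v|$, by treating the two signs of $v$ separately. The Cauchy--Schwarz inequality and \eqref{eq:g} then give
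\[
\left(\int|hg|\,\phi\,dx\right)^2\le\int h^2(1+|g|)\,\phi\,dx\cdot\int g(e^g-1)\,\phi\,dx\le Cd.
\]
This is a weighted Pinsker-type inequality, in the spirit of Bolley and Villani (2005) \cite{BV}. Inserting it in \eqref{eq:self}, we obtain
\[
d\le C\sqrt{\frac dn}+\frac Cn\le\frac d2+\frac{C'}n,
\]
with another constant $C'$. Hence $d\le2C'/n$, which proves Theorem \ref{thm:sharp}. \e

\subsection{Sharpness}

Suppose that the $X_i$ are identically distributed, satisfy the conditions of Theorem \ref{thm:main}, and have $\E X_1^3\ne0$. Then $\kappa$ is a fixed nonzero multiple of $n^{-1/2}$. Pinsker's inequality, $\KL(X\|Y)\ge\frac12(\int|p_X-p_Y|\,dx)^2$, applies to both terms of $d$. Combined with Lemma \ref{lem:edgeworth}, it gives, for large $n$,
\[
\sqrt{d(W_n,G)}\ge\int|p_n-\phi|\,dx\ge\frac{|\kappa|}6\,\E|h(G)|-\frac Cn.
\]
Thus $\liminf_{n\to\infty}n\,d(W_n,G)>0$.

An example is the density $\frac23\phi(x+1)+\frac13\phi(x-2)$. It has mean $0$, third moment $2$ and finite fourth moment. Its Fisher information is at most $1$ by convexity, and it is bounded below by a positive multiple of $e^{-x^2}$.

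\begin{remark}
The Fisher information entered the proofs only through the bound $\rho_i\le\sqrt J$. Both theorems therefore remain true if the condition $J(X_i)\le J$ is replaced by this uniform bound on the densities.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCP} V. Bally, L. Caramellino, G. Poly, Convergence in distribution norms in the CLT for non identical distributed random variables, Electron. J. Probab. 23 (2018); arXiv:1606.01629.

\bibitem{Barron} A. R. Barron, Entropy and the central limit theorem, Ann. Probab. 14 (1986) 336--342.

\bibitem{Bergstrom} H. Bergstr\"om, On asymptotic expansions of probability functions, Skand. Aktuarietidskr. 34 (1951) 1--34.

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov, F. G\"otze, Berry--Esseen bounds in the entropic central limit theorem, Probab. Theory Related Fields 159 (2014) 435--478.

\bibitem{BV} F. Bolley, C. Villani, Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities, Ann. Fac. Sci. Toulouse Math. (6) 14 (2005) 331--352.

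\bibitem{Lindeberg} J. W. Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, Math. Z. 15 (1922) 211--225.

\bibitem{Linnik} Yu. V. Linnik, An information-theoretic proof of the central limit theorem with Lindeberg conditions, Theory Probab. Appl. 4 (1959) 288--299.

\bibitem{PW} Y. Polyanskiy, Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, IEEE Trans. Inform. Theory 62 (2016) 3992--4002.

\bibitem{Prokhorov} Yu. V. Prokhorov, A local theorem for densities (in Russian), Dokl. Akad. Nauk SSSR 83 (1952) 797--800.

\bibitem{YL} L.-Q. Yao, S.-H. Liu, Symmetric KL-divergence by Stein's method, arXiv:2401.11381 (2024).

\end{thebibliography}

\end{document}
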